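\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\C{\mathbb C}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\D}{\mathcal{D}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Zer}{\mathcal{Z}}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[The proximal point method with or without zero points]
{The proximal point method and its Mann-type variant in Hadamard spaces,
with or without zero points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the proximal point method and its Mann-type variant for monotone
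vector fields in Hadamard spaces, without assuming that a zero point exists.
Under one bound on the parameters, which is automatic for the proximal point
method, we prove a last-iterate residual estimate of optimal order. We then
characterize the parameters for which every iterative sequence either
$\Delta$-converges to a zero point or tends to infinity. The criterion for
$\Delta$-convergence holds without the bound, and so does our description of
the speed and the direction of escape.
\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a maximal monotone operator in a real Hilbert space, with
resolvents $J_\lambda=(I+\lambda A)^{-1}$. Convex minimization problems,
saddle point problems, and variational inequalities all lead to the inclusion
$0\in Au$. The proximal point method of Martinet~\cite{Mar} and
Rockafellar~\cite{Roc} approaches it through the iteration
\begin{equation}\label{eq:PPA}
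 x_{n+1}=J_{\lambda_n}x_n \quad (n=1,2,\dots)
\end{equation}
with step sizes $\lambda_n>0$. Br\'ezis and Lions~\cite{BL} showed that if
$A$ has a zero point and $\sum_n\lambda_n^2=\infty$, then $\{x_n\}$ converges
weakly to a zero point, with a residual of order
$(\sum_{k<n}\lambda_k^2)^{-1/2}$; see~\cite{CM} for recent refinements. Their
argument depends on the fact that the residuals decrease. This monotonicity is
lost when relaxation is combined with varying step sizes, and the standard
results in that situation keep the parameters away from zero;
see~\cite{EB,KT} and the survey~\cite{Com}.

In Hadamard spaces, the method was studied by Ba\v{c}\'ak~\cite{Bac} for
convex functions, by Khatibzadeh and Ranjbar~\cite{KR} for monotone operators,
and by Leu\c{s}tean, Nicolae, and Sipo\c{s}~\cite{LNS} for jointly firmly
nonexpansive families. Kimura and Kohsaka~\cite{KK} considered, for convex
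functions, the Mann-type variant
\begin{equation}\label{eq:Mann}
 x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)J_{\lambda_n}x_n \quad (n=1,2,\dots),
\end{equation}
where $\alpha_n\in[0,1)$. Recently, building on~\cite{CKK}, Chaipunya and
Kohsaka~\cite{CK} treated monotone vector fields $A$ with the surjectivity
condition. Their main theorem~\cite[Theorem~5.1]{CK} makes two assertions
about~\eqref{eq:PPA}.
\begin{enumerate}
 \item[(i)] When $\sum_n\lambda_n=\infty$, the boundedness of $\{x_n\}$ is
 equivalent to the existence of a zero point.
 \item[(ii)] When $\sum_n\lambda_n^2=\infty$ and a zero point exists,
 $\{x_n\}$ $\Delta$-converges to a zero point.
\end{enumerate}
For~\eqref{eq:Mann}, they proved $\Delta$-convergence under the stronger
hypotheses $\sup_n\alpha_n<1$ and $\inf_n\lambda_n>0$
\cite[Theorem~6.1]{CK}.

If there is no zero point, then~(i) says only that $\{x_n\}$ is unbounded.
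In linear spaces, finer information goes back to Pazy~\cite{Paz}, Bruck and
Reich~\cite{BR}, and Reich~\cite{Rei}. In nonpositive curvature, the escape of
the iterates of a single mapping was analyzed by Karlsson and
Margulis~\cite{KM}, Gaubert and Vigeral~\cite{GV}, and Ariza-Ruiz,
Leu\c{s}tean, and L\'opez-Acedo~\cite{ALL}.

Our purpose is to describe~\eqref{eq:Mann}, and in particular~\eqref{eq:PPA},
whether or not $A$ has a zero point. Two conditions are involved:
\begin{gather}
 \sum_{n=1}^\infty(1-\alpha_n)\min\{\lambda_n^2,1\}=\infty, \tag{S}\label{S}\\
 \sup_n\alpha_n\lambda_n<\infty. \tag{B}\label{B}
\end{gather}
For~\eqref{eq:PPA}, condition~\eqref{S} means $\sum_n\lambda_n^2=\infty$
and~\eqref{B} is automatic. Condition~\eqref{B} also holds whenever
$\{\lambda_n\}$ is bounded. Let $\rho$ be the metric, let $\abs{Az}$ be the
infimum of the lengths of the vectors in $Az$, and let
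$m(A)=\inf_z\abs{Az}$. We prove the following results.
\begin{enumerate}
 \item[(a)] If $t>0$ and $\alpha_k\lambda_k\le t$ for all $k<n$, then every
 $z$ in the domain of $A$ satisfies
 \[
  \frac{\rho(x_n,J_tx_n)}{t}\le
  C\Biggl(\abs{Az}+\frac{\rho(x_1,z)}
  {\sqrt{\sum_{k<n}(1-\alpha_k)\lambda_k^2}}\Biggr)
 \]
 with an absolute constant $C$ (Theorem~\ref{thm:rate}). The parameters may
 oscillate arbitrarily, and both $\lambda_k$ and $1-\alpha_k$ may tend to
 zero. For~\eqref{eq:PPA} one can take $C=1$, and under~\eqref{S} the
 residuals converge to $m(A)$ (Theorem~\ref{thm:PPA}).
 \item[(b)] Under~\eqref{S} and~\eqref{B}, either $\{x_n\}$
 $\Delta$-converges to a zero point or $\rho(x_n,x_1)\to\infty$. So a single
 bounded subsequence already forces $\Delta$-convergence. If a zero point
 exists, then~\eqref{B} is not needed (Theorem~\ref{thm:main}).
 \item[(c)] If $\sum_n(1-\alpha_n)\lambda_n=\infty$, then the asymptotic speed
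 of $\{x_n\}$ is $m(A)$. If moreover $m(A)>0$, then $\{x_n\}$ converges to a
 point at infinity which depends only on $A$ (Lemma~\ref{lem:escape}).
 \item[(d)] For each choice of parameters violating~\eqref{S}, both the
 convergence and the divergence asserted in~(b) fail for suitable $A$
 (Theorem~\ref{thm:iff}). The order in~(a) is optimal
 (Remark~\ref{rem:lower}).
\end{enumerate}

The central step is to show that the residual of~\eqref{eq:Mann} can never
grow by more than an absolute factor. The double inductions used for this are
modeled on Kobayashi's inequality~\cite{Kob}; related recursions for a single
nonexpansive mapping appear in~\cite{CSV}. We combine a version which keeps
track of the dissipated energy with a second, linear, comparison inequality.
The proof of~(c) adapts the horofunction method of~\cite{KM,GV}. We do not
know whether~\eqref{B} can be removed from~(b) in the one case where it is
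used, namely when $m(A)=0$ and there is no zero point. The Halpern-type variant
in~\cite{CK} is not considered here.

\section{Preliminaries}

Throughout, $\N=\{1,2,\dots\}$ and $(X,\rho)$ is an Hadamard space, that is, a
complete $\CAT(0)$ space. We write $\gamma_{x,y}$ for the unit speed geodesic
from $x$ to $y$, and $(1-\theta)x\oplus\theta y$ for
$\gamma_{x,y}(\theta\rho(x,y))$. For $x,y,z,p,q\in X$ and $\theta\in[0,1]$ one
has
\begin{gather}
 \rho\bigl((1-\theta)x\oplus\theta y,(1-\theta)p\oplus\theta q\bigr)
 \le(1-\theta)\rho(x,p)+\theta\rho(y,q), \label{eq:conv}\\
 \rho\bigl((1-\theta)x\oplus\theta y,z\bigr)^2
 \le(1-\theta)\rho(x,z)^2+\theta\rho(y,z)^2-\theta(1-\theta)\rho(x,y)^2,
 \label{eq:CN}\\
 \rho(x,q)^2+\rho(p,y)^2\le\rho(x,y)^2+\rho(p,q)^2+2\rho(x,p)\rho(y,q).
 \label{eq:CS}
\end{gather}
If $0<s\le\min\{\rho(o,p),\rho(o,q)\}$, then the $\CAT(0)$ inequality gives
\begin{equation}\label{eq:angle}
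 \rho\bigl(\gamma_{o,p}(s),\gamma_{o,q}(s)\bigr)^2\le
 2s^2\left(1-\frac{\rho(o,p)^2+\rho(o,q)^2-\rho(p,q)^2}
 {2\rho(o,p)\rho(o,q)}\right).
\end{equation}
See~\cite{BacBook,BH} for these facts.

A geodesic ray is an isometric mapping $c\colon[0,\infty)\to X$. Two rays
$c,c'$ define the same point at infinity if
$\sup_s\rho(c(s),c'(s))<\infty$. A sequence $\{x_n\}$ \emph{tends to infinity}
if $\rho(x_n,x_1)\to\infty$. It converges to the point at infinity defined by
$c$ if, in addition, $\gamma_{c(0),x_n}(s)\to c(s)$ for every $s\ge0$. This is
convergence in the cone topology~\cite[Chapter~II.8]{BH}.

For a bounded sequence $\{x_n\}$, the function
$\limsup_n\rho(\,\cdot\,,x_n)$ has exactly one minimizer, called the
asymptotic center. The sequence $\Delta$-converges to $p$ if $p$ is the
asymptotic center of each of its subsequences. In Hilbert spaces this is weak
convergence.

\begin{lemma}[{see~\cite[Proposition~2.8]{LNS}}]\label{lem:Fejer}
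 Let $Z\subset X$ be nonempty, and let $\{\rho(x_n,z)\}$ be nonincreasing for
 each $z\in Z$. If $Z$ contains the asymptotic center of every subsequence of
 $\{x_n\}$, then $\{x_n\}$ $\Delta$-converges to a point of $Z$.
\end{lemma}

We use the terminology of~\cite{CK}. The tangent space $T_pX$ consists of the
vectors $\kappa\gamma_{p,x}$ with $\kappa\ge0$ and $x\in X$. One sets
\[
 \abs{\kappa\gamma_{p,x}}=\kappa\rho(p,x),\qquad
 g_p(\kappa\gamma_{p,x},\kappa'\gamma_{p,y})
 =\kappa\kappa'\rho(p,x)\rho(p,y)\cos\angle_p(x,y),
\]
where $\angle_p$ is the Alexandrov angle, and identifies $u$ with $v$ when
$\abs{u}^2+\abs{v}^2=2g_p(u,v)$. A vector field $A$ assigns to each $x$ a set
$Ax\subset T_xX$. It is monotone if
\[
 g_x(x^*,\gamma_{x,y})+g_y(y^*,\gamma_{y,x})\le0
 \qquad(x^*\in Ax,\ y^*\in Ay).
\]
It satisfies the surjectivity condition if, given $x\in X$ and $\lambda>0$,
some $z\in X$ satisfies $\lambda^{-1}\gamma_{z,x}\in Az$. For monotone $A$ this
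point is unique, and it is denoted by $J_\lambda x$. The domain $\D(A)$ is the
set of $x$ with $Ax\ne\emptyset$, and $\Zer(A)$ is the set of zero points, that
is, of $x$ such that $Ax$ contains the zero vector.

\emph{From now on, $A$ is a monotone vector field on $X$ with the
surjectivity condition.}

\begin{lemma}[{\cite[Lemmas~4.1 and~4.2]{CK}}]\label{lem:CK}
 Each $J_\lambda$ is nonexpansive and has $\Zer(A)$ as its fixed point set. If
 $0<\mu\le\lambda$, then
 $J_\mu\bigl((1-\frac\mu\lambda)J_\lambda x\oplus\frac\mu\lambda x\bigr)
 =J_\lambda x$. For all $\lambda,\mu>0$ and $x,y\in X$,
 \begin{equation}\label{eq:res}
 \begin{split}
  (\lambda+\mu)\rho(J_\lambda x,J_\mu y)^2
  &\le\lambda\bigl(\rho(J_\lambda x,y)^2-\rho(J_\mu y,y)^2\bigr)\\
  &\quad+\mu\bigl(\rho(x,J_\mu y)^2-\rho(x,J_\lambda x)^2\bigr).
 \end{split}
 \end{equation}
\end{lemma}

In a Hilbert space, these vector fields correspond to the maximal monotone
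operators, by~\cite[Section~4]{CK} and Minty's theorem~\cite{Min}. The
subdifferential of a proper lower semicontinuous convex function $f$ on $X$ is
another example. For it, $\Zer(\partial f)=\Argmin_Xf$, and
$J_\lambda x=\Prox_{\lambda f}x$ is the minimizer of
$f+\rho(\,\cdot\,,x)^2/(2\lambda)$ \cite[Lemma~4.4]{CK}.

\section{Resolvents and residuals}

This section collects the properties of resolvents that do not involve an
iteration. With the convention $\inf\emptyset=\infty$, put
\[
 \abs{Ax}=\inf_{x^*\in Ax}\abs{x^*},\qquad
 m(A)=\inf_{x\in X}\abs{Ax},\qquad
 r_\lambda(x)=\frac{\rho(x,J_\lambda x)}{\lambda}.
\]
We call $r_\lambda(x)$ the residual of $x$ at scale $\lambda$. The first lemma
consists of metric versions of familiar facts about Yosida approximations.

\begin{lemma}\label{lem:basic}
 For $x,y\in X$ and $\lambda,\mu>0$, we have:
 \begin{enumerate}
  \item[(i)] $\abs{AJ_\lambda x}\le r_\lambda(x)\le\abs{Ax}$;
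  \item[(ii)] $(\lambda+\mu)\rho(J_\lambda x,J_\mu y)
  \le\lambda\rho(J_\lambda x,y)+\mu\rho(x,J_\mu y)$;
  \item[(iii)] $\rho(J_\lambda x,J_\lambda y)^2
  +\lambda^2\bigl(r_\lambda(x)-r_\lambda(y)\bigr)^2\le\rho(x,y)^2$; in
  particular,
  \begin{equation}\label{eq:Lip}
   r_\lambda(x)\le r_\lambda(y)+\frac{\rho(x,y)}{\lambda}
   \le\abs{Ay}+\frac{\rho(x,y)}{\lambda};
  \end{equation}
  \item[(iv)] if $\mu\le\lambda$, then
  $\rho(J_\mu x,J_\lambda x)\le(\lambda-\mu)r_\lambda(x)$,
  $r_\lambda(x)\le r_\mu(x)$, and $\mu r_\mu(x)\le\lambda r_\lambda(x)$;
  \item[(v)] $m(A)\le r_\lambda(x)$, and $r_\lambda(x)\to m(A)$ as
  $\lambda\to\infty$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Put $p=J_\lambda x$. The vector $\lambda^{-1}\gamma_{p,x}\in Ap$ has length
 $r_\lambda(x)$. For $x^*\in Ax$, monotonicity gives
 \[
  \lambda^{-1}\rho(p,x)^2=g_p(\lambda^{-1}\gamma_{p,x},\gamma_{p,x})
  \le-g_x(x^*,\gamma_{x,p})\le\abs{x^*}\rho(p,x).
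 \]
 This proves~(i).

 For~(ii), put $q=J_\mu y$ and $d=\rho(p,q)$; we may assume $d>0$. Inserting
 $\rho(q,y)^2\ge(\rho(p,y)-d)^2$ and $\rho(x,p)^2\ge(\rho(x,q)-d)^2$
 in~\eqref{eq:res}, we get
 \[
  (\lambda+\mu)d^2\le\lambda\bigl(2d\rho(p,y)-d^2\bigr)
  +\mu\bigl(2d\rho(x,q)-d^2\bigr),
 \]
 which is equivalent to~(ii). Assertion~(iii) follows by
 combining~\eqref{eq:res} for $\mu=\lambda$ with~\eqref{eq:CS}.

 For~(iv), let $w=(1-\frac\mu\lambda)p\oplus\frac\mu\lambda x$. Since
 $J_\mu w=p$, we have
 $\rho(J_\mu x,p)\le\rho(x,w)=(\lambda-\mu)r_\lambda(x)$. The triangle
 inequality then gives $\rho(x,J_\mu x)\ge\mu r_\lambda(x)$. The last
 inequality of~(iv) follows from the case $y=x$ of~\eqref{eq:res}, which reads
 \begin{equation}\label{eq:same}
  (\lambda+\mu)\rho(J_\lambda x,J_\mu x)^2
  \le(\lambda-\mu)\bigl(\rho(x,J_\lambda x)^2-\rho(x,J_\mu x)^2\bigr).
 \end{equation}
 Finally, (v) follows from~(i) and~\eqref{eq:Lip}.
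\end{proof}

\begin{lemma}\label{lem:demi}
 Suppose that $r_t(z_n)\to0$ for some $t>0$. Then the asymptotic center of each
 bounded subsequence of $\{z_n\}$ lies in $\Zer(A)$. In particular, $\{z_n\}$
 tends to infinity if $\Zer(A)$ is empty.
\end{lemma}

\begin{proof}
 Let $p$ be such an asymptotic center. We have
 $\rho(z_n,J_tp)\le tr_t(z_n)+\rho(z_n,p)$, so $J_tp=p$ by the uniqueness of
 asymptotic centers.
\end{proof}

When $m(A)>0$, the vector field determines a direction at infinity. Part~(iii)
below is an analogue for resolvents of~\cite[Theorem~16]{GV}.

\begin{lemma}\label{lem:ray}
 Suppose that $m=m(A)>0$. For $o,x\in X$ and $s\ge0$, the limits
 \[
  c_o(s)=\lim_{\mu\to\infty}\gamma_{o,J_\mu o}(s),\qquad
  b_o(x)=\lim_{\mu\to\infty}\bigl(\rho(x,J_\mu o)-\rho(o,J_\mu o)\bigr)
 \]
 exist and have the following properties:
 \begin{enumerate}
  \item[(i)] each $c_o$ is a geodesic ray, and all these rays define the same
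  point at infinity, which we denote by $\xi(A)$;
  \item[(ii)] $b_o$ is convex, $b_o(o)=0$, and
  $\rho(x,c_o(s))^2\le\rho(x,o)^2+2sb_o(x)+s^2$;
  \item[(iii)] $b_o(J_\lambda x)\le b_o(x)-m\lambda$ for all $\lambda>0$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Write $p_\mu=J_\mu o$, $q_\mu=r_\mu(o)$, and
 $a_\mu=\rho(o,p_\mu)=\mu q_\mu$. Then $q_\mu\ge m$, $q_\mu\to m$, and
 $a_\mu\to\infty$. By~\eqref{eq:same},
 \[
  \frac{a_\lambda^2+a_\mu^2-\rho(p_\lambda,p_\mu)^2}{2a_\lambda a_\mu}
  \ge\frac{\mu a_\lambda^2+\lambda a_\mu^2}{(\lambda+\mu)a_\lambda a_\mu}
  =\frac{\lambda q_\lambda^2+\mu q_\mu^2}{(\lambda+\mu)q_\lambda q_\mu}
  \ge\frac{m^2}{q_\lambda q_\mu},
 \]
 and the right side tends to $1$ as $\lambda,\mu\to\infty$.
 By~\eqref{eq:angle} and completeness, $c_o(s)$ exists, and $c_o$ is a geodesic
 ray. Since $q_\mu\to m$, the point $c_o(ms)$ is also the limit of
 $(1-s/\mu)o\oplus(s/\mu)J_\mu o$. Hence~\eqref{eq:conv} and the
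 nonexpansiveness of $J_\mu$ give $\rho(c_o(ms),c_{o'}(ms))\le\rho(o,o')$ for
 all $o'\in X$. This proves~(i).

 Let $h_\mu(x)=\rho(x,p_\mu)-a_\mu$, so that $\abs{h_\mu(x)}\le\rho(x,o)$. For
 $0<s\le a_\mu$, put $d=\rho(x,\gamma_{o,p_\mu}(s))$. The triangle inequality
 gives $h_\mu(x)\le d-s\le(d^2-s^2)/(2s)$, and~\eqref{eq:CN} gives
 \[
  d^2\le\Bigl(1-\frac{s}{a_\mu}\Bigr)\rho(x,o)^2
  +\frac{s}{a_\mu}\bigl(a_\mu+h_\mu(x)\bigr)^2-s(a_\mu-s)
  \le\rho(x,o)^2+2sh_\mu(x)+s^2.
 \]
 Therefore, for every $s>0$,
 \[
  \limsup_{\mu\to\infty}h_\mu(x)\le\frac{\rho(x,c_o(s))^2-s^2}{2s}
  \le\liminf_{\mu\to\infty}h_\mu(x)+\frac{\rho(x,o)^2}{2s}.
 \]
 Thus $b_o(x)$ exists. As each $h_\mu$ is convex and vanishes at $o$, we
 obtain~(ii). Finally, Lemma~\ref{lem:basic}(ii) with $y=o$ yields
 \[
  h_\mu(J_\lambda x)-h_\mu(x)
  \le\frac{\lambda}{\mu}\bigl(\rho(J_\lambda x,o)-\rho(J_\lambda x,p_\mu)\bigr),
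 \]
 and the right side tends to $-m\lambda$.
\end{proof}

\section{Comparison inequalities}

We now turn to estimates along the iteration. A sequence $\{x_n\}$
satisfying~\eqref{eq:Mann}, with $\alpha_n\in[0,1)$ and $\lambda_n>0$, will be
called an \emph{orbit}. For an orbit we use the notation
\begin{gather*}
 \beta_n=1-\alpha_n,\qquad y_n=J_{\lambda_n}x_n,\qquad
 e_n=\rho(x_n,y_n),\qquad v_n=\frac{e_n}{\lambda_n}=r_{\lambda_n}(x_n),\\
 \sigma_n=\sum_{k<n}\beta_k\lambda_k,\qquad
 \tau_n=\sum_{k<n}\beta_k\lambda_k^2,\qquad
 E_n=\sum_{k<n}\beta_ke_k^2.
\end{gather*}
Thus $\rho(x_n,x_{n+1})=\beta_ne_n$, $\rho(x_{n+1},y_n)=\alpha_ne_n$, and
$\abs{Ay_n}\le v_n$. By~\eqref{eq:conv}, the mappings
$T_nx=\alpha_nx\oplus\beta_nJ_{\lambda_n}x$ are nonexpansive. A tail
$x_l,x_{l+1},\dots$ is again an orbit, which we call the orbit restarted at
$x_l$. It is convenient to interlace $\{x_n\}$ and $\{y_n\}$ and to attach a
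time to each term:
\[
 w_{2k-1}=x_k,\quad w_{2k}=y_k,\qquad
 s_{2k-1}=\sigma_k,\quad s_{2k}=\sigma_k+\lambda_k.
\]
Note that $s_{2k+1}=\alpha_ks_{2k-1}+\beta_ks_{2k}$. For $z\in\D(A)$ we have
$\rho(y_k,z)\le\rho(x_k,z)+\lambda_k\abs{Az}$ by Lemma~\ref{lem:basic}(i). So
induction and~\eqref{eq:conv} give
\begin{equation}\label{eq:growth}
 \rho(w_i,z)\le\rho(x_1,z)+s_i\abs{Az}\qquad(i\in\N).
\end{equation}

\begin{lemma}\label{lem:escape}
 Let $\{x_n\}$ be an orbit and $m=m(A)$.
 \begin{enumerate}
  \item[(i)] If $m>0$, then
  $\rho\bigl(x_n,c_{x_1}(m\sigma_n)\bigr)^2\le\rho(x_n,x_1)^2-m^2\sigma_n^2$
  for all $n$.
  \item[(ii)] If $\sigma_n\to\infty$, then $\rho(x_n,x_1)/\sigma_n\to m$.
  \item[(iii)] If $\sigma_n\to\infty$ and $m>0$, then
  $\rho\bigl(x_n,c_{x_1}(m\sigma_n)\bigr)=o(\sigma_n)$ and $\{x_n\}$ converges
  to $\xi(A)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Let $m>0$. By Lemma~\ref{lem:ray},
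 $b_{x_1}(x_{k+1})\le b_{x_1}(x_k)-m\beta_k\lambda_k$, and so
 $b_{x_1}(x_n)\le-m\sigma_n$. Lemma~\ref{lem:ray}(ii) with $s=m\sigma_n$
 gives~(i).

 Put $d_n=\rho(x_n,x_1)$. We have
 $m\sigma_n\le d_n\le2\rho(x_1,z)+\sigma_n\abs{Az}$ for each $z\in\D(A)$. The
 upper bound follows from~\eqref{eq:growth}, and the lower bound is trivial if
 $m=0$ and follows from~(i) otherwise. This proves~(ii), and~(i) then gives the
 first claim of~(iii). Consequently $\rho(x_n,c_{x_1}(d_n))=o(d_n)$.
 By~\eqref{eq:conv}, for fixed $s$ and large $n$,
 \[
  \rho\bigl(\gamma_{x_1,x_n}(s),c_{x_1}(s)\bigr)
  \le\frac{s}{d_n}\,\rho\bigl(x_n,c_{x_1}(d_n)\bigr)\to0. \qedhere
 \]
\end{proof}

The next lemma is of Kobayashi's type~\cite{Kob}. The energy term on its left
side will be essential.

\begin{lemma}\label{lem:quad}
 Let $\{x_k\}$ and $\{x_k'\}$ be orbits with $x_1=x_1'$ and possibly different
 parameters, the quantities of the second being marked by primes. Let
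 $n,n'\in\N$ and $B,C\ge0$ satisfy
 \[
  \rho(x_1,w_i)^2\le B+Cs_i^2,\qquad \rho(x_1,w_j')^2\le B+C(s_j')^2
 \]
 for all $i\le2n-1$ and $j\le2n'-1$. Then
 \[
  \rho(x_n,x'_{n'})^2+\min\{E_n,E'_{n'}\}
  \le B+C\bigl((\sigma_n-\sigma'_{n'})^2+2\tau_n+2\tau'_{n'}\bigr).
 \]
\end{lemma}

\begin{proof}
 Define
 \[
  H_{2k-1}=E_k,\quad H_{2k}=E_{k+1},\qquad
  V_{2k-1}=2\tau_k,\quad V_{2k}=2\tau_k+\lambda_k^2,
 \]
 define $H'_j$ and $V'_j$ in the same way, and put
 \[
  P(i,j)=\rho(w_i,w_j')^2+\min\{H_i,H_j'\},\qquad
  Q(i,j)=(s_i-s_j')^2+V_i+V_j'.
 \]
 We prove $P(i,j)\le B+CQ(i,j)$ for $i\le2n-1$ and $j\le2n'-1$ by induction on
 $i+j$. The lemma is the case $(i,j)=(2n-1,2n'-1)$. If $i=1$ or $j=1$, the
 inequality follows from the hypothesis, because $H_1=H_1'=0$.

 Suppose that $i=2k+1$ with $k\ge1$. Since
 $H_i=H_{i-1}=H_{i-2}+\beta_ke_k^2$, we have
 \[
  \min\{H_i,H_j'\}\le\alpha_k\min\{H_{i-2},H_j'\}
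  +\beta_k\min\{H_{i-1},H_j'\}+\alpha_k\beta_ke_k^2.
 \]
 Adding~\eqref{eq:CN}, we get
 $P(i,j)\le\alpha_kP(i-2,j)+\beta_kP(i-1,j)$. Expanding the squares shows that
 \[
  \alpha_kQ(i-2,j)+\beta_kQ(i-1,j)=Q(i,j)-\beta_k^2\lambda_k^2.
 \]
 Hence the induction hypothesis gives the claim. The case of odd $j\ge3$ is
 symmetric.

 It remains to treat $i=2k$ and $j=2l$. Write $\lambda=\lambda_k$ and
 $\mu=\lambda_l'$. By~\eqref{eq:res},
 \[
  (\lambda+\mu)\rho(w_i,w_j')^2
  \le\lambda\bigl(\rho(w_i,w_{j-1}')^2-(e_l')^2\bigr)
  +\mu\bigl(\rho(w_{i-1},w_j')^2-e_k^2\bigr).
 \]
 Since $H_j'\le H_{j-1}'+(e_l')^2$ and $H_i\le H_{i-1}+e_k^2$, it follows that
 \[
  (\lambda+\mu)P(i,j)\le\lambda P(i,j-1)+\mu P(i-1,j).
 \]
 With $g=s_i-s_j'$, we have $Q(i,j-1)=Q(i,j)+2g\mu$ and
 $Q(i-1,j)=Q(i,j)-2g\lambda$. Thus
 $\lambda Q(i,j-1)+\mu Q(i-1,j)=(\lambda+\mu)Q(i,j)$, and the induction is
 complete.
\end{proof}

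\begin{lemma}\label{lem:two}
 Let $\{x_k\}$ be an orbit and $n\in\N$.
 \begin{enumerate}
  \item[(i)] For $t>0$ and $z\in\D(A)$,
  \[
   t\,r_t(x_n)\le\rho(x_1,z)+\bigl(t+\sqrt{2\tau_n}\bigr)\abs{Az}.
  \]
  \item[(ii)] If $K,a\ge0$ and $\rho(x_1,w_i)\le K+as_i$ for all $i\le2n-1$,
  then
  \[
   \sqrt{E_n}\le K+2a\sqrt{\tau_n}.
  \]
 \end{enumerate}
\end{lemma}

\begin{proof}
 In~(i), the case $n=1$ is~\eqref{eq:Lip}, so let $n\ge2$. The mappings $T_k$
 are nonexpansive and $tr_t$ is $1$-Lipschitz by~\eqref{eq:Lip}. Hence we may
 assume $x_1=z$. Given $N\in\N$, let $\{x_k'\}$ be the orbit of $z$ with
 $\alpha_k'=0$ and $\lambda_k'=\sigma_n/N$. By Lemma~\ref{lem:basic}(i),
 $\abs{Ax_{N+1}'}\le\abs{Az}$. By~\eqref{eq:growth}, Lemma~\ref{lem:quad}
 applies with $n'=N+1$, $B=0$, and $C=\abs{Az}^2$. It gives
 \[
  \rho(x_n,x'_{N+1})^2\le\abs{Az}^2\bigl(2\tau_n+2\sigma_n^2/N\bigr).
 \]
 Now use~\eqref{eq:Lip} with $y=x'_{N+1}$ and let $N\to\infty$.

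 For~(ii), let $0<\theta<1$. Since
 $(K+as)^2\le K^2/\theta+a^2s^2/(1-\theta)$, Lemma~\ref{lem:quad} applied to
 two copies of the same orbit gives
 $E_n\le K^2/\theta+4a^2\tau_n/(1-\theta)$. The infimum of the right side over
 $\theta$ is $(K+2a\sqrt{\tau_n})^2$.
\end{proof}

In contrast to Lemma~\ref{lem:quad}, the following inequality has an error term
which is a maximum over the steps, not a sum.

\begin{lemma}\label{lem:lin}
 Let $\{x_k\}$ be an orbit with $a=\abs{Ax_1}<\infty$, let $n\ge2$, and let
 $K=\max_{k<n}\alpha_k(e_k+a\lambda_k)$. Then
 \[
  \rho(w_i,w_j)\le K+a(s_j-s_i)\qquad(1\le i\le j\le2n-1).
 \]
\end{lemma}

\begin{proof}
 We use induction on $i+j$. The case $i=j$ is trivial, and the case $i=1$
 follows from~\eqref{eq:growth}. If $(i,j)=(2k,2k+1)$, then
 $\rho(w_i,w_j)=\alpha_ke_k$ and $s_j-s_i=-\alpha_k\lambda_k$, so the claim
 holds by the choice of $K$. Let $(i,j)$ be any other pair.

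 If $j=2k+1$, then $i\le j-2$. By~\eqref{eq:conv},
 \[
  \rho(w_i,w_j)\le\alpha_k\rho(w_i,w_{j-2})+\beta_k\rho(w_i,w_{j-1}),
 \]
 and the claim follows from the induction hypothesis and
 $s_j=\alpha_ks_{j-2}+\beta_ks_{j-1}$. If $i=2k+1$, the same argument applies
 with the pairs $(i-2,j)$ and $(i-1,j)$.

 Finally, let $i=2k<j=2l$ and $g=s_j-s_i$. By Lemma~\ref{lem:basic}(ii) and the
 induction hypothesis,
 \begin{align*}
  (\lambda_k+\lambda_l)\rho(w_i,w_j)
  &\le\lambda_k\rho(w_i,w_{j-1})+\lambda_l\rho(w_{i-1},w_j)\\
  &\le\lambda_k\bigl(K+a(g-\lambda_l)\bigr)
  +\lambda_l\bigl(K+a(g+\lambda_k)\bigr)\\
  &=(\lambda_k+\lambda_l)(K+ag). \qedhere
 \end{align*}
\end{proof}

\section{The proximal point method}

We begin with~\eqref{eq:PPA}, for which the residuals decrease and the proofs
are short. When $z$ is a zero point, estimate~\eqref{eq:PPArate} below is that
of Br\'ezis and Lions~\cite{BL}. Part~(i) is~\cite[Theorem~5.1(ii)]{CK} (see
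also~\cite{LNS}) and is included to make the alternative complete. For
antecedents of the other assertions in linear spaces, see~\cite{Paz,BR,Rei}.

\begin{theorem}\label{thm:PPA}
 Let $\{x_n\}$ be generated by~\eqref{eq:PPA}, and let $m=m(A)$. For all
 $z\in\D(A)$ and $n\in\N$,
 \begin{equation}\label{eq:PPArate}
  m\le\abs{Ax_{n+1}}\le\frac{\rho(x_n,x_{n+1})}{\lambda_n}
  \le\abs{Az}+\frac{\rho(x_1,z)}{\sqrt{\lambda_1^2+\dots+\lambda_n^2}}.
 \end{equation}
 If $\sum_n\lambda_n^2=\infty$, then $\rho(x_n,x_{n+1})/\lambda_n\to m$, and
 exactly one of three cases occurs:
 \begin{enumerate}
  \item[(i)] $\Zer(A)\ne\emptyset$, and $\{x_n\}$ $\Delta$-converges to a zero
  point;
  \item[(ii)] $\Zer(A)=\emptyset$, $m=0$, and $\{x_n\}$ tends to infinity with
  $\rho(x_n,x_1)=o(\sigma_n)$;
  \item[(iii)] $m>0$, $\{x_n\}$ converges to $\xi(A)$, and
  \[
   \rho\bigl(x_n,c_{x_1}(m\sigma_n)\bigr)=o(\sigma_n),\qquad
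   \rho\bigl(x_{n+1},c_{x_n}(m\lambda_n)\bigr)=o(\lambda_n).
  \]
 \end{enumerate}
\end{theorem}

\begin{proof}
 By Lemma~\ref{lem:basic}(i), $v_{k+1}\le\abs{Ax_{k+1}}\le v_k$. Let $z_1=z$,
 $z_{k+1}=J_{\lambda_k}z_k$, and $v_k'=r_{\lambda_k}(z_k)$. For the same
 reason, $v_k'\le\abs{Az}$. Summing Lemma~\ref{lem:basic}(iii), we get
 \[
  \sum_{k=1}^n\lambda_k^2(v_k-v_k')^2\le\rho(x_1,z)^2.
 \]
 If $v_n>\abs{Az}$, then $v_k-v_k'\ge v_n-\abs{Az}>0$ for $k\le n$. This
 proves~\eqref{eq:PPArate}.

 Let $\sum_n\lambda_n^2=\infty$. Then $\sigma_n\to\infty$, and $v_n\to m$
 by~\eqref{eq:PPArate}. If $m=0$, then
 $r_1(x_{n+1})\le\abs{Ax_{n+1}}\to0$. When $\Zer(A)\ne\emptyset$, we have $m=0$
 and the distance from $x_n$ to each zero point is nonincreasing. So
 Lemmas~\ref{lem:Fejer} and~\ref{lem:demi} give~(i). Lemmas~\ref{lem:demi}
 and~\ref{lem:escape}(ii) give~(ii). If $m>0$, then Lemma~\ref{lem:escape}(i)
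 for the orbit restarted at $x_n$ shows that
 \[
  \rho\bigl(x_{n+1},c_{x_n}(m\lambda_n)\bigr)^2\le\lambda_n^2(v_n^2-m^2).
 \]
 Together with Lemma~\ref{lem:escape}(iii), this gives~(iii).
\end{proof}

\section{The Mann-type proximal point method}

For~\eqref{eq:Mann}, part~(i) of the next theorem takes the place of the
monotonicity of the residuals. The constants have not been optimized. We shall
use the following consequence of Lemma~\ref{lem:basic}(iv):
\begin{equation}\label{eq:alphae}
 \alpha_k\lambda_k\le t\quad\Longrightarrow\quad\alpha_ke_k\le t\,r_t(x_k).
\end{equation}
Indeed, $e_k\le tr_t(x_k)$ if $\lambda_k\le t$, and $v_k\le r_t(x_k)$ if
$\lambda_k\ge t$.

\begin{theorem}\label{thm:rate}
 Let $\{x_k\}$ be generated by~\eqref{eq:Mann}. Let $n\ge2$ and $t>0$ satisfy
 $\alpha_k\lambda_k\le t$ for all $k<n$. Then:
 \begin{enumerate}
  \item[(i)] $r_t(x_n)\le315\min\{r_t(x_k),\,r_{\lambda_k}(x_k)\}$ for all
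  $k<n$;
  \item[(ii)] for all $z\in\D(A)$,
  \begin{equation}\label{eq:rate}
   r_t(x_n)\le630\left(\abs{Az}+\frac{\rho(x_1,z)}{\sqrt{\tau_n}}\right).
  \end{equation}
 \end{enumerate}
\end{theorem}

\begin{proof}
 The main point is the inequality
 \begin{equation}\label{eq:key}
  r_t(x_n)\le314\abs{Az}+\frac{\rho(x_1,z)}{t}\qquad(z\in\D(A)),
 \end{equation}
 which we prove for all $n\ge1$ under the stated hypothesis on the parameters.
 As in the proof of Lemma~\ref{lem:two}(i), we may assume $x_1=z$. Put
 $a=\abs{Ax_1}$ and $M=\max_{k\le n}r_t(x_k)$. It suffices to show
 $M\le314a$. Replacing $n$ by an index at which the maximum is attained, we may
 assume $M=r_t(x_n)$.

 If $\tau_n\le1250t^2$, then Lemma~\ref{lem:two}(i) gives $M\le51a$. Otherwise,
 put $u_k=\tau_n-\tau_k$ and let $l<n$ be the largest index with
 $u_l>1250t^2$. We estimate the energy
 \[
  W=\sum_{k=l}^{n-1}\beta_ke_k^2=\sum_{k=l}^{n-1}(u_k-u_{k+1})v_k^2
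 \]
 from above and from below.

 By~\eqref{eq:alphae}, the constant $K$ of Lemma~\ref{lem:lin} is at most
 $t(M+a)$. That lemma with $i=2l-1$ shows that the orbit restarted at $x_l$
 satisfies the hypothesis of Lemma~\ref{lem:two}(ii) up to the term $x_n$.
 Hence
 \begin{equation}\label{eq:upper}
  \sqrt W\le t(M+a)+2a\sqrt{u_l}.
 \end{equation}

 For $l\le k<n$, apply Lemma~\ref{lem:two}(i) to the orbit restarted at
 $x_{k+1}$, with $y_k$ in place of $z$. Since $\abs{Ay_k}\le v_k$ and
 $\rho(x_{k+1},y_k)=\alpha_k\lambda_kv_k\le tv_k$, we get
 \[
  tM\le\bigl(2t+\sqrt{2u_{k+1}}\bigr)v_k.
 \]
 With $\varphi(u)=(2t+\sqrt{2u})^{-2}$, this yields
 \begin{equation}\label{eq:lower}
  W\ge t^2M^2\Sigma,\qquad\text{where}\quad
  \Sigma=\sum_{k=l}^{n-1}(u_k-u_{k+1})\varphi(u_{k+1}).
 \end{equation}
 Since $\varphi$ is decreasing and $u_n=0$,
 \[
  \Sigma\ge\int_0^{1250t^2}\varphi(u)\,du
  =\int_0^{50}\frac{\eta\,d\eta}{(2+\eta)^2}
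  =\log26-\frac{25}{26}>\frac94.
 \]
 Moreover, $u_{k+1}\le1250t^2$ for $k\ge l$, and so $\Sigma\ge u_l/(52t)^2$.
 Combining~\eqref{eq:upper} and~\eqref{eq:lower} and dividing by
 $t\sqrt\Sigma$, we arrive at
 \[
  M\le\frac23(M+a)+104a.
 \]
 Thus $M\le314a$, and~\eqref{eq:key} is proved.

 Let $k<n$. Applying~\eqref{eq:key} to the orbit restarted at $x_k$ with
 $z=J_tx_k$ gives $r_t(x_n)\le315r_t(x_k)$. Applying it to the orbit restarted
 at $x_{k+1}$ with $z=y_k$ gives $r_t(x_n)\le315v_k$. This is~(i).

 By~(i), $\sqrt{\tau_n}\,r_t(x_n)\le315\sqrt{E_n}$. By~\eqref{eq:growth},
 Lemma~\ref{lem:two}(ii) applies with $K=2\rho(x_1,z)$ and $a=\abs{Az}$. So
 $\sqrt{E_n}\le2\rho(x_1,z)+2\abs{Az}\sqrt{\tau_n}$, and~(ii) follows.
\end{proof}

We can now describe the asymptotic behavior of~\eqref{eq:Mann}. Part~(i)
contains the convergence assertions of both Theorem~5.1 and Theorem~6.1
of~\cite{CK}.

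\begin{theorem}\label{thm:main}
 Let $\{x_n\}$ be generated by~\eqref{eq:Mann}, and assume~\eqref{S}.
 \begin{enumerate}
  \item[(i)] If $\Zer(A)\ne\emptyset$, then $\{x_n\}$ $\Delta$-converges to a
  zero point. If also $\sup_n\alpha_n<1$ or~\eqref{B} holds, then
  $\{J_{\lambda_n}x_n\}$ $\Delta$-converges to the same point.
  \item[(ii)] If $\Zer(A)\ne\emptyset$ and~\eqref{B} holds, then
  $r_t(x_n)=o(\tau_n^{-1/2})$ for every $t>0$.
  \item[(iii)] If $\Zer(A)=\emptyset$ and~\eqref{B} holds, then $\{x_n\}$ tends
  to infinity.
  \item[(iv)] In every case $\rho(x_n,x_1)/\sigma_n\to m(A)$. If $m(A)>0$, then
  $\{x_n\}$ converges to $\xi(A)$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 Condition~\eqref{S} implies $\sigma_n\to\infty$ and $\tau_n\to\infty$.
 Hence~(iv) follows from Lemma~\ref{lem:escape}. In~(iii) we may therefore
 assume $m(A)=0$. Fix $t>\sup_k\alpha_k\lambda_k$. By~\eqref{eq:rate},
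 $\limsup_nr_t(x_n)\le630\abs{Az}$ for all $z\in\D(A)$. So $r_t(x_n)\to0$, and
 Lemma~\ref{lem:demi} gives~(iii).

 Now let $z\in\Zer(A)$. By Lemma~\ref{lem:basic}(iii) and~\eqref{eq:CN},
 \begin{equation}\label{eq:Fejer}
  \rho(x_{n+1},z)^2\le\rho(x_n,z)^2-\beta_ne_n^2.
 \end{equation}
 In particular, $\sum_k\beta_ke_k^2<\infty$. If
 $t>\sup_k\alpha_k\lambda_k$ and $l<n$, then Theorem~\ref{thm:rate}(i) gives
 \[
  (\tau_n-\tau_l)\,r_t(x_n)^2\le315^2\sum_{k\ge l}\beta_ke_k^2.
 \]
 Letting $n\to\infty$ and then $l\to\infty$, we obtain~(ii) for such $t$.
 Lemma~\ref{lem:basic}(iv) extends it to all $t>0$.

 It remains to prove~(i), where~\eqref{B} is not assumed. Put
 $\delta_k=\beta_k\min\{\lambda_k^2,1\}\in(0,1]$. By
 Lemma~\ref{lem:basic}(iv),
 \begin{equation}\label{eq:delta}
  \delta_kr_1(x_k)^2\le\beta_ke_k^2.
 \end{equation}
 For large $n$, let $l=l(n)<n$ be the largest index with
 $\sum_{k=l}^{n-1}\delta_k\ge1$. This sum is at most $2$, and $l(n)\to\infty$
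 by~\eqref{S}. Hence
 $\varepsilon_n=(\sum_{k\ge l(n)}\beta_ke_k^2)^{1/2}$ tends to $0$.
 By~\eqref{eq:delta}, there is an index $j$ with $l\le j<n$ and
 $r_1(x_j)\le\varepsilon_n$.

 Starting from $x_j$, we omit the steps with $\lambda_k>1$. That is, we set
 $p_j=x_j$, and we set $p_{k+1}=T_kp_k$ if $\lambda_k\le1$ and $p_{k+1}=p_k$
 otherwise. The distance $\rho(x_k,p_k)$ does not increase at a step of the
 first kind. At a step of the second kind it increases by at most
 $\beta_ke_k$, and there $\beta_k=\delta_k$. By the Cauchy--Schwarz inequality,
 \[
  \rho(x_n,p_n)\le\sum_{j\le k<n,\ \lambda_k>1}\beta_ke_k
  \le\sqrt2\,\varepsilon_n.
 \]
 The point $p_n$ is reached from $x_j$ along an orbit whose steps satisfy
 $\sum\beta_k\lambda_k^2\le2$. Lemma~\ref{lem:two}(i), with $t=1$ and $J_1x_j$
 in place of $z$, gives $r_1(p_n)\le4r_1(x_j)$. By~\eqref{eq:Lip},
 \[
  r_1(x_n)\le(4+\sqrt2)\varepsilon_n\to0.
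 \]
 By~\eqref{eq:Fejer} and Lemmas~\ref{lem:Fejer} and~\ref{lem:demi}, $\{x_n\}$
 $\Delta$-converges to a zero point.

 For the last claim of~(i), it suffices to show $e_n\to0$. We know that
 $\beta_ne_n\le(\beta_ne_n^2)^{1/2}\to0$, which settles the case
 $\sup_n\alpha_n<1$. Under~\eqref{B} we also have $\alpha_ne_n\to0$,
 by~\eqref{eq:alphae} and~(ii).
\end{proof}

For subdifferentials, a weaker series condition suffices and~\eqref{B} can be
dropped. The next theorem extends the convergence theorems of~\cite{Bac}
and~\cite{KK}, and it sharpens the convergence assertions
of~\cite[Corollaries~5.2 and~6.2]{CK}.

\begin{theorem}\label{thm:convex}
 Let $f\colon X\to(-\infty,\infty]$ be proper, lower semicontinuous, and
 convex, and let $\{x_n\}$ be generated by~\eqref{eq:Mann} with
 $J_\lambda=\Prox_{\lambda f}$. Assume that
 \begin{equation}\label{eq:Sconvex}
  \sum_{n=1}^\infty(1-\alpha_n)\min\{\lambda_n,1\}=\infty.
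 \end{equation}
 If $f$ has a minimizer, then $\{x_n\}$ $\Delta$-converges to a minimizer.
 Otherwise, $\{x_n\}$ tends to infinity.
\end{theorem}

\begin{proof}
 Consider the Moreau envelope
 \[
  F(x)=\min_{y\in X}\Bigl\{f(y)+\frac12\rho(x,y)^2\Bigr\}
  =f(J_1x)+\frac12r_1(x)^2.
 \]
 It is real-valued, it is convex by~\eqref{eq:conv}, and $\inf F=\inf f$. If
 $\lambda\le1$, then Lemma~\ref{lem:basic}(iv) gives
 $F(J_\lambda x)\le f(J_1x)+\frac12(1-\lambda)^2r_1(x)^2$. If $\lambda\ge1$,
 then $\rho(x,J_1x)\le\rho(x,J_\lambda x)$, and the minimality of $J_\lambda x$
 gives $F(J_\lambda x)\le f(J_\lambda x)\le f(J_1x)$. By convexity, every orbit
 therefore satisfies
 \begin{equation}\label{eq:descent}
  F(x_{n+1})\le F(x_n)-\tfrac12\beta_n\min\{\lambda_n,1\}\,r_1(x_n)^2.
 \end{equation}
 For $x,z\in X$ and $w=(1-\theta)x\oplus\theta z$, we have
 $F(x)\le f(J_1w)+\frac12(\rho(x,w)+r_1(w))^2$, and hence
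 \[
  \theta\bigl(F(x)-F(z)\bigr)\le F(x)-F(w)
  \le\theta\rho(x,z)r_1(w)+\tfrac12\theta^2\rho(x,z)^2.
 \]
 Dividing by $\theta$ and letting $\theta\to0$, we get
 \begin{equation}\label{eq:slope}
  F(x)-F(z)\le r_1(x)\rho(x,z).
 \end{equation}

 We claim that $\ell=\lim_nF(x_n)$ equals $\inf f$. If not, choose $z$ with
 $F(z)<\ell$, and let $\{z_n\}$ be the orbit of $z$ with the same parameters.
 By~\eqref{eq:descent} and~\eqref{eq:slope},
 \[
  0<\ell-F(z)\le F(x_n)-F(z_n)\le r_1(x_n)\rho(x_1,z).
 \]
 Thus $\inf_nr_1(x_n)>0$. Then~\eqref{eq:Sconvex} and~\eqref{eq:descent} force
 $\ell=-\infty$, a contradiction.

 If $\inf f=-\infty$, then~\eqref{eq:slope} with $x=x_1$ and $z=x_n$ shows that
 $\{x_n\}$ tends to infinity. Otherwise,
 $\frac12r_1(x_n)^2\le F(x_n)-\inf f\to0$, and we conclude
 by~\eqref{eq:Fejer} and Lemmas~\ref{lem:Fejer} and~\ref{lem:demi}.
\end{proof}

\section{Sharpness of the conditions}

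We finally show that~\eqref{S} cannot be weakened for any choice of the
parameters. The vector field without zero points used below is adapted from
Edelstein's isometry~\cite{Ede}.

\begin{theorem}\label{thm:iff}
 Fix $\{\alpha_n\}\subset[0,1)$ and $\{\lambda_n\}\subset(0,\infty)$, and
 consider the statements:
 \begin{enumerate}
  \item[(i)] condition~\eqref{S} holds;
  \item[(ii)] for all $X$ and $A$ with $\Zer(A)\ne\emptyset$, every orbit
  $\Delta$-converges to a zero point;
  \item[(iii)] for all $X$ and $A$ with $\Zer(A)=\emptyset$, every orbit tends
  to infinity.
 \end{enumerate}
 Then \textup{(i)} and \textup{(ii)} are equivalent, and \textup{(iii)} implies
 \textup{(i)}. Under~\eqref{B}, and in particular for~\eqref{eq:PPA}, all three
 statements are equivalent.
\end{theorem}

\begin{proof}
 By Theorem~\ref{thm:main}, it suffices to assume that~\eqref{S} fails and to
 disprove~(ii) and~(iii). On the Euclidean plane $\C$, let $Ax=\ii\omega x$ with
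 $\omega>0$. Then $x_n=\phi_n(\omega)x_1$, where
 \[
  \phi_n(\omega)=\prod_{k<n}\psi_k(\omega),\qquad
  \psi_k(\omega)=1-\frac{\ii\omega\beta_k\lambda_k}{1+\ii\omega\lambda_k}
  =\frac{1+\ii\omega\alpha_k\lambda_k}{1+\ii\omega\lambda_k}\ne0.
 \]
 We have
 \begin{equation}\label{eq:psi}
  0\le1-\abs{\psi_k(\omega)}^2
  =\frac{(1-\alpha_k^2)\omega^2\lambda_k^2}{1+\omega^2\lambda_k^2}
  \le2\beta_k\min\{\omega^2\lambda_k^2,1\}.
 \end{equation}
 Hence $\abs{\phi_n(1)}$ has a positive limit. Since $\Zer(A)=\{0\}$,
 statement~(ii) fails.

 Next, Taylor's formula and the definition of $\psi_k$ give
 \[
  \abs{\psi_k(\omega)-e^{-\ii\omega\beta_k\lambda_k}}
  \le2\omega^2\beta_k\lambda_k^2,\qquad
  \abs{\psi_k(\omega)-1}\le\beta_k\min\{\omega\lambda_k,1\}.
 \]
 Let $\hat\sigma_n$ be the sum of $\beta_k\lambda_k$ over all $k<n$ with
 $\lambda_k\le1$. All factors have modulus at most $1$, so for every $n$,
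 \[
  \abs{\phi_n(\omega)-e^{-\ii\omega\hat\sigma_n}}\le\eta(\omega):=
  2\omega^2\sum_{\lambda_k\le1}\beta_k\lambda_k^2
  +\sum_{\lambda_k>1}\beta_k\min\{\omega\lambda_k,1\}.
 \]
 Since~\eqref{S} fails, $\eta(\omega)\to0$ as $\omega\to0$ by dominated
 convergence. Choose powers of two $N_1<N_2<\cdots$ such that
 $\omega_j=2\pi/N_j$ satisfies $\eta(\omega_j)\le2^{-j}$. On the complex space
 $\ell^2$, regarded as a real Hilbert space, define
 \[
  A\zeta=\bigl(\ii\omega_j(\zeta_j-1)\bigr)_{j\in\N}.
 \]
 This is a bounded skew-adjoint operator plus a constant, so it is maximal
 monotone. It has no zero point, because $(1,1,\dots)\notin\ell^2$. The orbit of
 $x_1=0$ is $x_n=(1-\phi_n(\omega_j))_j$. Hence
 $\norm{x_n-h(\hat\sigma_n)}\le1$, where $h(s)=(1-e^{-\ii\omega_js})_j$. The
 mapping $h\colon\R\to\ell^2$ is Lipschitz, and
 \[
  \norm{h(N_l)}^2\le\sum_{j>l}\Bigl(\frac{2\pi N_l}{N_j}\Bigr)^2
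  \le\frac{4\pi^2}{3}\qquad(l\in\N).
 \]
 If $\{\hat\sigma_n\}$ is bounded, then so is $\{x_n\}$. Otherwise, since the
 increments of $\hat\sigma_n$ lie in $[0,1]$, there are indices $n_l\to\infty$
 with $\abs{\hat\sigma_{n_l}-N_l}\le1$, and $\{x_{n_l}\}$ is bounded. In both
 cases (iii) fails.
\end{proof}

Condition~\eqref{eq:Sconvex} is likewise necessary in Theorem~\ref{thm:convex}.
For $f(x)=x^2/2$ on $\R$, we have
$x_{n+1}=\bigl(1-\beta_n\lambda_n/(1+\lambda_n)\bigr)x_n$. If $x_1\ne0$, this
sequence tends to $0$ only when~\eqref{eq:Sconvex} holds.

\begin{remark}\label{rem:lower}
 Theorem~\ref{thm:rate} determines the worst-case residual up to an absolute
 constant, for every admissible choice of the parameters. If $z\in\Zer(A)$, then
 $tr_t(x_n)\le\rho(x_1,z)$ by~\eqref{eq:Lip} and~\eqref{eq:Fejer}. Together
 with~\eqref{eq:rate}, this gives
 \[
  r_t(x_n)\le\frac{631\,\rho(x_1,z)}{\sqrt{t^2+\tau_n}}.
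 \]
 Conversely, take $Ax=\ii\omega x$ on $\C$ with
 $\omega^{-2}=4(t^2+\tau_n)$. By~\eqref{eq:psi},
 $\abs{\phi_n(\omega)}^2\ge1-2\omega^2\tau_n\ge1/2$, and hence
 \[
  r_t(x_n)=\frac{\omega\abs{x_n}}{\sqrt{1+t^2\omega^2}}
  \ge\frac{\rho(x_1,0)}{\sqrt{10(t^2+\tau_n)}}.
 \]
\end{remark}

\begin{remark}
 Without the hypothesis $\alpha_k\lambda_k\le t$, estimate~\eqref{eq:rate} is
 false for every constant. Let $0<\varepsilon\le1/3$. The assignments
 \[
  (0,0)\mapsto(\varepsilon^2,0),\qquad
  (1-3\varepsilon^2,-\varepsilon)\mapsto(3\varepsilon^2,\varepsilon),\qquad
  (2,0)\mapsto(5\varepsilon^2,0)
 \]
 define a monotone operator in $\R^2$, since the three relevant inner products
 are $\varepsilon^2(1-6\varepsilon^2)$, $\varepsilon^2(1+6\varepsilon^2)$, and
 $8\varepsilon^2$. Let $A$ be a maximal monotone extension. With $x_1=(2,0)$,
 $\lambda_1=2/\varepsilon^2$, and $\alpha_1=1/2$, we get $x_2=(1,0)$ and
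 $J_1x_2=(1-3\varepsilon^2,-\varepsilon)$. Thus $r_1(x_2)\ge\varepsilon$,
 whereas $\abs{Ax_1}\le5\varepsilon^2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALL} D.~Ariza-Ruiz, L.~Leu\c{s}tean, and G.~L\'opez-Acedo,
\emph{Firmly nonexpansive mappings in classes of geodesic spaces},
Trans. Amer. Math. Soc. \textbf{366} (2014), 4299--4322.

\bibitem{Bac} M.~Ba\v{c}\'ak,
\emph{The proximal point algorithm in metric spaces},
Israel J. Math. \textbf{194} (2013), 689--701.

\bibitem{BacBook} M.~Ba\v{c}\'ak,
\emph{Convex analysis and optimization in Hadamard spaces},
De Gruyter, Berlin, 2014.

\bibitem{BL} H.~Br\'ezis and P.-L.~Lions,
\emph{Produits infinis de r\'esolvantes},
Israel J. Math. \textbf{29} (1978), 329--345.

\bibitem{BH} M.~R.~Bridson and A.~Haefliger,
\emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{BR} R.~E.~Bruck and S.~Reich,
\emph{Nonexpansive projections and resolvents of accretive operators in Banach
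spaces}, Houston J. Math. \textbf{3} (1977), 459--470.

\bibitem{CK} P.~Chaipunya and F.~Kohsaka,
\emph{The proximal point method and its two variants for monotone vector fields
in Hadamard spaces}, arXiv:2605.01354 (2026).

\bibitem{CKK} P.~Chaipunya, F.~Kohsaka, and P.~Kumam,
\emph{Monotone vector fields and generation of nonexpansive semigroups in
complete $\CAT(0)$ spaces},
Numer. Funct. Anal. Optim. \textbf{42} (2021), 989--1018.

\bibitem{Com} P.~L.~Combettes,
\emph{The geometry of monotone operator splitting methods},
Acta Numer. \textbf{33} (2024), 487--632.

\bibitem{CM} P.~L.~Combettes and J.~I.~Madariaga,
\emph{Almost supermartingale extensions of Olivier's theorem},
arXiv:2607.02489 (2026).

\bibitem{CSV} R.~Cominetti, J.~A.~Soto, and J.~Vaisman,
\emph{On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and
their connection with sums of Bernoullis},
Israel J. Math. \textbf{199} (2014), 757--772.

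\bibitem{EB} J.~Eckstein and D.~P.~Bertsekas,
\emph{On the Douglas--Rachford splitting method and the proximal point
algorithm for maximal monotone operators},
Math. Programming \textbf{55} (1992), 293--318.

\bibitem{Ede} M.~Edelstein,
\emph{On non-expansive mappings of Banach spaces},
Proc. Cambridge Philos. Soc. \textbf{60} (1964), 439--447.

\bibitem{GV} S.~Gaubert and G.~Vigeral,
\emph{A maximin characterisation of the escape rate of non-expansive mappings
in metrically convex spaces},
Math. Proc. Cambridge Philos. Soc. \textbf{152} (2012), 341--363;
arXiv:1012.4765.

\bibitem{KT} S.~Kamimura and W.~Takahashi,
\emph{Approximating solutions of maximal monotone operators in Hilbert spaces},
J. Approx. Theory \textbf{106} (2000), 226--240.

\bibitem{KM} A.~Karlsson and G.~A.~Margulis,
\emph{A multiplicative ergodic theorem and nonpositively curved spaces},
Comm. Math. Phys. \textbf{208} (1999), 107--123.

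\bibitem{KR} H.~Khatibzadeh and S.~Ranjbar,
\emph{Monotone operators and the proximal point algorithm in complete $\CAT(0)$
metric spaces}, J. Aust. Math. Soc. \textbf{103} (2017), 70--90.

\bibitem{KK} Y.~Kimura and F.~Kohsaka,
\emph{Two modified proximal point algorithms for convex functions in Hadamard
spaces}, Linear Nonlinear Anal. \textbf{2} (2016), 69--86.

\bibitem{Kob} Y.~Kobayashi,
\emph{Difference approximation of Cauchy problems for quasi-dissipative
operators and generation of nonlinear semigroups},
J. Math. Soc. Japan \textbf{27} (1975), 640--665.

\bibitem{LNS} L.~Leu\c{s}tean, A.~Nicolae, and A.~Sipo\c{s},
\emph{An abstract proximal point algorithm},
J. Global Optim. \textbf{72} (2018), 553--577; arXiv:1711.09455.

\bibitem{Mar} B.~Martinet,
\emph{R\'egularisation d'in\'equations variationnelles par approximations
successives}, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle
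\textbf{4} (1970), 154--158.

\bibitem{Min} G.~J.~Minty,
\emph{Monotone (nonlinear) operators in Hilbert space},
Duke Math. J. \textbf{29} (1962), 341--346.

\bibitem{Paz} A.~Pazy,
\emph{Asymptotic behavior of contractions in Hilbert space},
Israel J. Math. \textbf{9} (1971), 235--240.

\bibitem{Rei} S.~Reich,
\emph{On infinite products of resolvents},
Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8)
\textbf{63} (1977), 338--340.

\bibitem{Roc} R.~T.~Rockafellar,
\emph{Monotone operators and the proximal point algorithm},
SIAM J. Control Optim. \textbf{14} (1976), 877--898.

\end{thebibliography}
\end{document}
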